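\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\lpii}{\mbox{\rm\L}\Pi\frac12}
\newcommand{\sfE}{\mathsf{E}}
\newcommand{\M}{\mathcal{M}}

\title{The Scope of Nash's Theorem Is Undecidable\\ for Piecewise Linear Goals over Expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which goals over the players' expected payoffs guarantee a Nash equilibrium in every finite game. For Expectation Games with any fixed number $n\geq 21$ of players, we prove that this problem is $\Pi^0_1$-complete. This holds even when all goals are continuous and piecewise linear, all but two are constant, and only one is part of the input. Equivalently, no algorithm decides whether Nash's theorem holds for two players with given continuous piecewise linear utilities over expected payoff vectors in $[0,1]^{21}$.
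\end{abstract}

\section{Introduction}

Nash's theorem \cite{Nash} is a statement about one kind of preference: if every player maximises her expected payoff, then every finite game has an equilibrium. Players may have other aims. A firm, for instance, may be content once its expected profit reaches a target, or may care about the gap between its expected profit and that of a rival. A modeller who attributes such aims to the players needs to know whether equilibria will exist, whatever actions and payoffs the players turn out to face.

Godo and Marchioni \cite{GM} introduced Expectation Games to describe aims of this kind. Each player has a logical formula whose value depends on the expected payoffs of all players. Their two examples show that some goals admit an equilibrium in every underlying game and that others do not. They also show that existence is decidable once the underlying game is given. This leaves the question of which goals make Nash's theorem true.

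The same question arises for non-expected utility \cite{Crawford,DSS} and for multi-objective games. Continuity together with quasi-concavity is sufficient \cite{Debreu,Fan,Glicksberg,Crawford,Ropke}, and so is a continuous goal shared by all players. Without such assumptions equilibria can fail to exist \cite{Crawford,Radulescu,Ropke}, and for several particular risk valuations it is NP-complete to decide whether a given game has one \cite{FP}. The sufficient conditions can be checked by an algorithm when the goals are piecewise linear. One might therefore hope to weaken them to a checkable condition that is also necessary.

In this work we prove that there is no such condition. From a two-counter machine we construct two continuous piecewise linear goals, depending on $21$ expectations, such that every finite game has an equilibrium if and only if the machine does not halt. Equilibrium problems are known to be undecidable for games of infinite duration, where the game is the input and a play simulates the machine \cite{UW}. Here the games are finite and are played once, and the input consists only of the preferences. To our knowledge, no undecidability result of this kind was known.

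The difficulty is that we have no control over the game. We have to design goals for which \emph{every} game without an equilibrium contains a halting computation. The encoding of counters that we use is Minsky's \cite{Minsky}, the practice of letting a zero test be challenged is standard in reductions to games, and our use of Hermite interpolation comes from the classical theory of moments \cite{KS}.

\section{Logical Background}

We recall what we need from \cite{GM}. A \emph{\L ukasiewicz game} on $\mbox{\L}^c_k$ \cite{MW} has players $P_1,\dots,P_n$. Each of them controls finitely many variables with values in $L_k=\{0,\frac1k,\dots,1\}$, and $P_i$ has a payoff formula $\varphi_i$. Every function $(L_k)^r\to L_k$ is defined by some formula of $\mbox{\L}^c_k$.

An \emph{Expectation Game} also gives $P_i$ a formula $\Phi_i=F_i(\sfE\varphi_1,\dots,\sfE\varphi_n)$. Here $\sfE\varphi_j$ denotes the expected value of $\varphi_j$ under the players' independent mixed strategies, and $F_i$ is a formula of the logic $\lpii$ \cite{EGM}. We identify $F_i$ with the function $[0,1]^n\to[0,1]$ that it defines and call it the \emph{goal} of $P_i$. A profile of mixed strategies is an \emph{equilibrium} if no $P_i$ can increase the value of $\Phi_i$ by changing her own mixed strategy. Whether a given Expectation Game has an equilibrium is decidable \cite{GM}.

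We call a function \emph{piecewise linear} if it is obtained from affine functions with rational coefficients by finitely many maxima, minima and rational linear combinations. Such a function is continuous and can be effectively rewritten as a maximum of minima of affine functions. The truncation of an affine function to $[0,1]$ is definable with $\oplus$, $\ominus$ and multiplication by rational constants. Hence an $\lpii$-formula can be computed for every piecewise linear function $[0,1]^n\to[0,1]$.

We write $r^+=\max(r,0)$, and $\|\cdot\|$ is the maximum norm. A function is \emph{quasi-concave} if its upper level sets are convex. We use two classical results.
\begin{itemize}
\item If the strategy sets are non-empty compact convex subsets of Euclidean spaces, and each utility is continuous and is quasi-concave in the player's own strategy, then an equilibrium exists \cite{Debreu,Fan,Glicksberg}.
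\item It is $\Sigma^0_1$-complete to decide whether a two-counter machine halts when started with empty counters \cite{Minsky}.
\end{itemize}

\section{Goals that Guarantee Equilibria}

\begin{definition}
A profile of goals $(F_1,\dots,F_n)$ \emph{guarantees equilibria} if, for every $k$ and every $n$-player \L ukasiewicz game on $\mbox{\rm\L}^c_k$, the resulting Expectation Game has an equilibrium. The \textsc{Guarantee} problem is to determine whether a given profile of goals guarantees equilibria.
\end{definition}

\noindent\textbf{Example 1.} The goals $F_i(z)=z_i$ guarantee equilibria, by Nash's theorem. So does every profile in which all players have the same continuous goal, since any maximiser of that goal is an equilibrium.\smallskip

\noindent\textbf{Example 2.} The goals $F_1(z)=1-|z_1-z_2|$ and $F_2(z)=|z_1-z_2|$ do not guarantee equilibria \cite{GM}.\smallskip

When only two goals are non-constant, the problem can be stated in terms of matrices. Let $K$ be a product of compact intervals. A \emph{matrix game over $K$} is a finite matrix $A$ with entries in $K$. Player $P_1$ chooses a probability distribution $x$ on the rows and $P_2$ chooses a distribution $y$ on the columns. The \emph{outcome} is $A(x,y)=\sum_{i,j}x_iy_jA_{ij}\in K$. Given goals $u_1,u_2:K\to\mathbb{R}$, player $P_i$ maximises $u_i(A(x,y))$. For any function $u$ on $K$, including a coordinate, we abbreviate $u(A(x,y))$ to $u(x,y)$.

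\begin{lemma}\label{lem:matrix}
Let $F_1,F_2$ be continuous and $F_3,\dots,F_n$ constant. This profile guarantees equilibria if and only if every matrix game over $[0,1]^n$ has an equilibrium for $(F_1,F_2)$.
\end{lemma}

\begin{proof}
For the ``if'' part, fix arbitrary strategies for $P_3,\dots,P_n$. What remains is a matrix game.

Conversely, suppose that $A$ has no equilibrium. The largest gain available from a unilateral deviation is a positive continuous function of $(x,y)$, so it has a positive minimum. By uniform continuity, all matrices close to $A$ also lack equilibria. For large $k$ we may therefore assume that the entries lie in $(L_k)^n$. By repeating rows and columns, we may also assume that there are $k+1$ of each. Give every player one variable, and let $\varphi_j$ define the $j$th coordinate of $A$ as a function of the first two variables.
\end{proof}

Our main result is the following.

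\begin{theorem}\label{thm:main}
There are a piecewise linear function $F_2:[0,1]^{21}\to[0,1]$ and an algorithm that assigns to each two-counter machine $\M$ a piecewise linear function $F_1:[0,1]^{21}\to[0,1]$ such that:
\begin{enumerate}
\item if $\M$ does not halt, every matrix game over $[0,1]^{21}$ has an equilibrium for $(F_1,F_2)$;
\item if $\M$ halts, some matrix game over $[0,1]^{21}$ with four columns has no equilibrium for $(F_1,F_2)$.
\end{enumerate}
\end{theorem}

The proof rests on one observation. Suppose that the goal of $P_2$ is maximal throughout a region $H$ of outcomes. Then, in a game without equilibria, a best response of $P_1$ never leads to $H$. Consequently, whenever $P_1$ can reach $H$, she must be able to reach something better. In particular, the game has to avoid the points of $H$ where her goal is maximal too, and we can choose these points so as to impose constraints on the game.

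The constraints are useful only if every game without equilibria reaches $H$. We arrange this by making the goals quasi-concave except for changes in $H$ and in one other region, and identical except for changes in $H$ and in a second region. A game without equilibria must then reach both regions, and mixing the corresponding strategies leads to $H$.

\section{Machines and Functional Inequalities}

We first restate the halting problem as a problem about one real function. Let $I=[0.7,0.8]$.

\begin{definition}
A \emph{rule} $R$ consists of a closed interval $J\subseteq I$ (possibly a point), a sign $\kappa\in\{1,-1\}$, weights $w_1,w_2,w_3\geq0$ with sum $1$, and strictly increasing affine maps $T_1,T_2,T_3$ with $T_i(J)\subseteq I$. All these data are rational. A function $\psi:I\to\mathbb{R}$ \emph{satisfies $R$ up to $\eta$} if
\[
\kappa\sum_{i=1}^3w_i\,\psi(T_ia)\geq-\eta\qquad\text{for all }a\in J.
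\]
For $\eta=0$ we say that $\psi$ \emph{satisfies} $R$.
\end{definition}

\begin{proposition}\label{prop:rules}
From a two-counter machine $\M$ one can compute a finite set of rules and a rational point $a_0\in I$ such that:
\begin{enumerate}
\item if $\M$ halts, some $\psi\in C^\infty([0,1])$ satisfies all the rules and has $\psi(a_0)>0$;
\item if $\M$ does not halt and $\eta\geq0$, every bounded $\psi:I\to\mathbb{R}$ that satisfies all the rules up to $\eta$ has $\psi(a_0)\leq7\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Name the counters $2$ and $3$, and encode their contents $r_2,r_3$ by $\xi=2^{-r_2}3^{-r_3}$. For a counter $c$, let $c'$ be the other one. A \emph{symbol} is a state of $\M$ or one of $*,*_2,*_3$. A \emph{position} is a pair $(i,\xi)$, where $i$ is a symbol and $0<\xi\leq1$.

A \emph{clause} has the form $(i,\xi)\to(j,\lambda\xi),(l,\lambda\xi)$ and applies when $\xi$ lies in a specified closed interval. The two positions on the right are its \emph{successors}, and we list only one if they coincide. We use the following clauses, where $c\in\{2,3\}$.
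\begin{itemize}
\item For $o\in\{*,*_2,*_3\}$, the clause $(o,1)\to(o,1)$.
\item For $\xi\leq1/c$, the clauses $(*,\xi)\to(*,c\xi)$ and $(*_c,\xi)\to(*_c,c\xi)$.
\item If state $i$ increments $c$ and goes to $j$, the clause $(i,\xi)\to(j,\xi/c)$ for all $\xi$.
\item If state $i$ goes to $j$ when $c$ is empty, and otherwise decrements $c$ and goes to $l$, the clauses
\[
(i,\xi)\to(j,\xi),(*_{c'},\xi)\ \text{ for all }\xi,\qquad (i,\xi)\to(l,c\xi),(*,c\xi)\ \text{ for }\xi\leq1/c.
\]
\end{itemize}
A halting state has no clauses.

Say that a position has rank $0$ if no clause applies to it, and rank at most $r+1$ if every clause that applies has a successor of rank at most $r$. A position is \emph{good} if it has a finite rank, and \emph{bad} otherwise. To each bad position there applies a clause whose successors are both bad.

The position $(*,\xi)$ is bad exactly when $\xi$ encodes a pair of counter contents, and $(*_c,\xi)$ is bad exactly when $1/\xi$ is a non-negative integer power of $c$. Consider a configuration of $\M$ at a zero test. The clause of the correct branch applies, and its auxiliary successor is bad. The other clause either does not apply or has a good auxiliary successor. It follows that goodness propagates backwards along a run, and that the rank of a good non-halting configuration exceeds that of the next configuration. If $i_0$ is the initial state, then $(i_0,1)$ is therefore good if and only if $\M$ halts.

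Choose increasing rational affine maps $B_i^+,B_i^-$, two for each symbol, which send $[0,2]$ onto pairwise disjoint subintervals of $I$. Put $a_0=B^+_{i_0}(1)$. The rules are
\[
-\tfrac12\psi(B_i^+\xi)-\tfrac12\psi(B_i^-\xi)\geq0\qquad(0\leq\xi\leq1)
\]
for each symbol $i$, and
\[
\tfrac23\psi(B_i^-\xi)+\tfrac16\psi(B_j^+(\lambda\xi))+\tfrac16\psi(B_l^+(\lambda\xi))\geq0
\]
for each clause, with $\xi$ in the interval of the clause. They take the required form when parametrised by $a=B_i^+\xi$.

Suppose that a bounded $\psi$ satisfies the rules up to $\eta$, and put $\chi_i=\psi\circ B_i^+$. Whenever a clause applies, we have
\begin{equation}\label{eq:clause}
\chi_i(\xi)\leq\tfrac14\bigl(\chi_j(\lambda\xi)+\chi_l(\lambda\xi)\bigr)+\tfrac72\eta.
\end{equation}
The supremum $S$ of $\chi_i(\xi)$ over all bad positions thus satisfies $S\leq S/2+7\eta/2$. This proves the second claim.

Now suppose that $\M$ halts. There is a finite set $G$ of good positions that contains $(i_0,1)$ and contains, for each of its members and each applicable clause, a successor of smaller rank. Let $\omega\geq0$ be a smooth function with $\omega(0)=1$, supported near $0$, and put
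\[
\chi_i(\xi)=\sum_{\xi':\,(i,\xi')\in G}4^{-\mathrm{rank}(i,\xi')}\,\omega\bigl(\log(\xi/\xi')\bigr),\qquad\chi_i(0)=0.
\]
Take the support of $\omega$ so small that the terms of each sum have disjoint supports in $(0,2)$, and that the term of $\xi'$ vanishes on the interval of every clause whose interval does not contain $\xi'$. Then \eqref{eq:clause} holds with $\eta=0$, because a successor of smaller rank has a coefficient at least four times as large. Define $\psi(B_i^\pm\xi)=\pm\chi_i(\xi)$ for $0\leq\xi\leq2$, and $\psi=0$ elsewhere.
\end{proof}

\section{The Goals}

We work on the $21$-dimensional box $K$ with coordinates
\begin{gather*}
p,m\in[0,1],\qquad q\in[0,1000],\qquad v\in[-2,2],\qquad \delta\in[0,\tfrac1{100}],\\
\alpha=(e_0,\dots,e_6,g)\in[-1,1]^8,\qquad\beta=(f_0,\dots,f_6,g')\in[-1,1]^8.
\end{gather*}
In the intended games, $m$ is a number chosen by $P_2$, the vector $\alpha=(1,a,\dots,a^6,\psi(a))$ is chosen by $P_1$, and $\beta=m\alpha$. The coordinate $\delta$ is a tolerance.

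\subsection{The Tests}

Fix the rules and the point $a_0$ given by Proposition~\ref{prop:rules}. For a rule $R$ and $0\leq j\leq6$, put $M_j(a)=\sum_iw_i(T_ia)^j$. This polynomial has degree exactly $j$. Hence there are rationals $c_{jl}$, with $c_{j,j+1}\neq0$, such that
\begin{equation}\label{eq:rec}
aM_j(a)=\sum_{l\leq j+1}c_{jl}M_l(a)\qquad(0\leq j\leq5).
\end{equation}
Let $N_R=1+\sum_{j,l}|c_{jl}|$ and
\[
\rho_R=\max\Bigl\{\,|e_0-\tfrac12|,\ \ \mathrm{dist}(m,J),\ \ \frac1{N_R}\max_{0\leq j\leq5}\Bigl|f_j-\sum_lc_{jl}e_l\Bigr|\,\Bigr\}.
\]
Define $\rho_0$ in the same way from $J=\{a_0\}$, equal weights, and $T_1=T_2=T_3=\mathrm{id}$. The \emph{tests} are the following piecewise linear functions:
\begin{align}
&|m-\mu|-\|\beta-\mu\alpha\|&&\text{for }\mu\in\{0.7,\ 0.75,\ 0.8\},\label{t1}\\
&\kappa g+\rho_R&&\text{for each rule $R$, where $\kappa$ is its sign},\label{t2}\\
&g+\rho_0-\Lambda\delta.\label{t3}
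\end{align}
Here $\Lambda$ is a positive integer, independent of $\M$, which is fixed in the proof of Proposition~\ref{prop:sound}. Let $\tau$ be the minimum of $0$ and all the tests, and put
\[
\sigma=(\delta+\tau)^+.
\]
Thus $0\leq\sigma\leq\delta$. If $\sigma>0$, every test exceeds $-\delta$. If every test is non-negative, then $\sigma=\delta$.

\begin{lemma}\label{lem:pass}
If $\M$ halts, there are $\psi:[0,1]\to[-1,1]$ and $\delta_0\in(0,\frac1{100}]$ with the following property. We have $\sigma=\delta$ at every point of $K$ where $\delta\leq\delta_0$, $\beta=m\alpha$, and
\[
\alpha=\int(1,\xi,\dots,\xi^6,\psi(\xi))\,d\nu(\xi)
\]
for a non-negative measure $\nu$ on $[0,1]$ of mass at most $1$.
\end{lemma}

\begin{proof}
The tests \eqref{t1} are non-negative because $\|\alpha\|\leq1$. Take $\psi$ from Proposition~\ref{prop:rules}, and let $L$ bound $\psi$ and its first six derivatives. Fix a rule $R$, and let $a$ be the point of $J$ nearest to $m$. In this proof, constants may depend on $R$, but not on $\psi$, $\nu$ or $m$.

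Since $f_j=me_j$ and $|m-a|\leq\rho_R$, the numbers $e_j$ satisfy the recurrence \eqref{eq:rec} up to $O(\rho_R)$, and $e_0=\frac12+O(\rho_R)$. By induction, $e_j=\frac12M_j(a)+O(\rho_R)$ for $j\leq6$. So the moments of $\nu$ up to order six are within $O(\rho_R)$ of those of the measure $\nu'$ that puts mass $w_i/2$ at $T_ia$.

Let $Q$ be the Hermite interpolant of $\psi$, of degree at most five, with each $T_ia$ as a double node. Coinciding nodes are counted with multiplicity. The coefficients of $Q$ are $O(L)$, and $|\psi-Q|\leq L\Pi$ on $[0,1]$, where $\Pi(\xi)=\prod_i(\xi-T_ia)^2$. Since $\Pi$ and $\psi-Q$ vanish on the support of $\nu'$,
\[
\Bigl|g-\tfrac12\sum_iw_i\psi(T_ia)\Bigr|\leq\Bigl|\int Q\,d(\nu-\nu')\Bigr|+L\int\Pi\,d(\nu-\nu')=O(L\rho_R).
\]
The same argument gives $|g-\frac12\psi(a_0)|=O(L\rho_0)$.

Multiply $\psi$ by a positive constant so small that $|\psi|\leq1$ and these finitely many bounds become at most $\rho_R$ and $\rho_0$, respectively. The tests \eqref{t2} are then non-negative. So is \eqref{t3}, provided that $\delta_0\leq\psi(a_0)/(2\Lambda)$.
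\end{proof}

\subsection{Definition of the Goals}

Let $\theta=10^{-5}$ and define
\begin{align*}
h&=\min(p,q/\theta),& W&=v-(m-p-\tfrac14)^++80h,\\
W_1&=W+q,& W_2&=W+\min(q,\theta),\\
D&=\max\bigl\{2-q,\ |1-e_0|,\ \delta,\ \max_{0\leq j\leq5}|e_{j+1}-f_j|\bigr\},&\Gamma&=\max(1,2-D),\\
b&=\bigl(\min(\delta-\|\alpha\|,\ p-\tfrac78,\ m-\tfrac78)\bigr)^+.
\end{align*}
The functions $W_1,W_2$ are concave and at least $80h-3$. The function $D$ is convex and non-negative, so $\Gamma$ is quasi-concave. Also $0\leq b\leq\frac1{100}$. We build the goals in three stages:
\begin{align*}
u_1^0&=\min(\Gamma,W_1),&u_2^0&=\min(1,W_2),\\
u_1^1&=\min(\Gamma,W_1+b),&u_2&=\min(1,W_2+b),\\
u_1&=\max\bigl(u_1^1,\ \min(2-\sigma,\ 80h-3)\bigr).
\end{align*}
The final goals are $u_1$ and $u_2$. They are piecewise linear with values in $[-3,2]$, and $u_2$ does not depend on $\M$. The following properties are immediate from the definitions.
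\begin{enumerate}
\item[(G1)] The goals $u_1^0,u_2^0$ are quasi-concave. We have $u_1^1\geq u_1^0$ and $u_2\geq u_2^0$, with equality where $b=0$.
\item[(G2)] Where $q\leq\theta$, we have $u_1^1=u_2$.
\item[(G3)] Where $h\geq\frac1{20}$, the goal $u_2$ takes its maximal value $1$. Where $h\leq\frac1{20}$, we have $u_1=u_1^1$.
\item[(G4)] Where $h\geq\frac1{16}$, we have $u_1\geq2-\sigma$.
\end{enumerate}

\section{From Games without Equilibria to Computations}

Throughout this section, $A$ is an arbitrary matrix game over $K$ that has no equilibrium for $(u_1,u_2)$. A best response always means a best response of $P_1$ with respect to $u_1$.

\begin{lemma}\label{lem:basic}
Let $x'$ be a best response to $y$, and let $x$ be any strategy of $P_1$.
\begin{enumerate}
\item[(a)] We have $h(x',y)<\frac1{20}$.
\item[(b)] The game $A$ has no equilibrium for $(u_1^1,u_2)$.
\item[(c)] If $h(x,y)\geq\frac1{16}$, then $D(x',y)<\sigma(x,y)$ and $u_1^0(x',y)>\frac32$. In particular, $\sigma(x,y)>0$ and $q(x',y)>1$.
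\item[(d)] If $p(x,y)\geq\frac14$, then $D(x',y)<\delta(x,y)$, $u_1^0(x',y)>\frac32$ and $q(x',y)>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise $(x',y)$ is an equilibrium, by (G3).

(b) If $(x,y)$ were an equilibrium for $(u_1^1,u_2)$, then (a) and (G3) would give
\[
u_1(x,y)\geq u_1^1(x,y)\geq u_1^1(x',y)=u_1(x',y).
\]
So $(x,y)$ would also be an equilibrium for $(u_1,u_2)$.

(c) By (a), $x$ is not a best response. Using (G3) and (G4), we get
\[
\Gamma(x',y)\geq u_1^1(x',y)=u_1(x',y)>2-\sigma(x,y)\geq1.99.
\]
The claims follow, since $u_1^0\geq u_1^1-\frac1{100}$.

(d) Some outcome of $A$ has $q>\theta$. Otherwise, by (G2), a maximiser of $u_2$ would contradict (b). The function $\bar q(y)=\max_{\hat x}q(\hat x,y)$ is continuous and convex.

Suppose that $\bar q(y)<\theta$. By continuity there are $\hat x,\hat y$ with $q(\hat x,\hat y)=\bar q(\hat y)=\theta$. As $p$ and $q$ are non-negative on $K$, the profile $\bigl(\frac12(x+\hat x),\frac12(y+\hat y)\bigr)$ has $p\geq\frac1{16}$ and $q\geq\theta/4$. By (c), $\bar q\bigl(\frac12(y+\hat y)\bigr)>1$, which contradicts convexity.

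Hence $\bar q(y)\geq\theta$. Mixing $x$ equally with a row that attains $\bar q(y)$ gives $h\geq\frac18$ against $y$. So (c) yields $u_1^0(x',y)>\frac32$ and $q(x',y)>1$. We can now apply (c) to $\frac12(x+x')$ and obtain
\[
D(x',y)<\tfrac12\delta(x,y)+\tfrac12\delta(x',y)\leq\tfrac12\delta(x,y)+\tfrac12D(x',y).\qedhere
\]
\end{proof}

Next we show that $P_2$ can vary $m$ over a long interval.

\begin{lemma}\label{lem:segment}
There are strategies $x^*,y^\circ,y^\bullet$ whose outcomes $z^\circ=A(x^*,y^\circ)$ and $z^\bullet=A(x^*,y^\bullet)$ satisfy
\[
m(z^\circ)<\tfrac58,\qquad m(z^\bullet)>\tfrac78,\qquad\|\alpha(z^\bullet)\|<\delta(z^\bullet),
\]
and such that $m-p<\frac38$ on the segment between $z^\circ$ and $z^\bullet$.
\end{lemma}

\begin{proof}
By (G1), there is an equilibrium $(x^*,y^\circ)$ for $(u_1^0,u_2^0)$. Let $z^\circ$ be its outcome. By Lemma~\ref{lem:basic}(b), some player has a profitable deviation with respect to $(u_1^1,u_2)$. By (G1), the outcome $z^\bullet$ of this deviation has $b(z^\bullet)>0$. Note also that, by Lemma~\ref{lem:basic}(d),
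\begin{equation}\label{eq:high}
\text{if }p(x,y^\circ)\geq\tfrac14\text{ for some }x,\text{ then }u_1^0(z^\circ)>\tfrac32.
\end{equation}

If the deviating player were $P_1$, then \eqref{eq:high} would apply, because $p(z^\bullet)>\frac78$. But $|e_0(z^\bullet)|<\frac1{100}$ gives $u_1^1(z^\bullet)\leq\Gamma(z^\bullet)\leq1.01$, so the deviation would not be profitable. Thus the deviating player is $P_2$, and $z^\bullet=A(x^*,y^\bullet)$ for some $y^\bullet$.

In particular $u_2(z^\circ)<1$, so $W_2(z^\circ)<1$ and $h(z^\circ)<\frac1{20}$. It follows that $p(z^\circ)<\frac14$. Indeed, otherwise \eqref{eq:high} gives $\Gamma(z^\circ)>\frac32$, hence $q(z^\circ)>1$ and $h(z^\circ)\geq\frac14$.

Let $z$ be the midpoint of $z^\circ$ and $z^\bullet$. The equilibrium property and the profitability of the deviation give
\[
W_2(z)\leq W_2(z^\circ)<W_2(z^\bullet)+\tfrac1{100}.
\]
So $W_2(z)$ exceeds the average of the two endpoint values by less than $\frac1{200}$. At $z^\bullet$ we have $m-p<\frac18$. If $m-p\geq\frac38$ held at $z^\circ$, the summand $-(m-p-\frac14)^+$ alone would contribute at least $\frac1{16}$ to this excess. The other summands of $W_2$ are concave, so this is impossible. Hence $m-p<\frac38$ at both endpoints, and $m(z^\circ)<\frac58$.
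\end{proof}

Parametrise the segment from $y^\circ$ to $y^\bullet$ affinely as $y_r$, so that $m(x^*,y_r)=r$. The parameter $r$ ranges over an interval $Y$ with $[\frac58,\frac78]\subseteq Y\subseteq[0,1]$. For $r\geq\frac58$ we have $p(x^*,y_r)\geq\frac14$. For each $a\in I$, choose a best response $x_a$ to $y_a$. Define
\[
\psi(a)=g(x_a,y_a),\qquad\Delta=\max\bigl(\delta(z^\circ),\delta(z^\bullet)\bigr)>0.
\]
For the rest of this section, all constants in $O(\cdot)$ are absolute. They do not depend on $A$, $\M$ or $\Lambda$.

\begin{lemma}\label{lem:product}
For all $a,r\in I$:
\begin{enumerate}
\item[(a)] $q(x_a,y_r)\geq\frac1{40}$, $\ \delta(x_a,y_r)\leq40\Delta$, and $\Delta/40\leq\delta(x^*,y_r)\leq\Delta$;
\item[(b)] at $(x^*,y_r)$, both $\alpha$ and $\beta$ are $O(\Delta)$;
\item[(c)] at $(x_a,y_r)$, we have
\[
m=r+O(\Delta),\qquad\beta=r\alpha+O(\Delta),\qquad\alpha=(1,a,\dots,a^6,\psi(a))+O(\Delta).
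\]
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:basic}(d) gives $D(x_a,y_a)<\Delta$ and $q(x_a,y_a)>1$. Let $I'=[0.65,0.85]$. At every point of $I'$, a non-negative affine function on $Y$ is at least $\frac1{40}$ of its maximum on $Y$. This proves (a), even for $r\in I'$.

Fix $a$ and put $x^\lambda=(1-\lambda)x^*+\lambda x_a$. Let $0.01\leq\lambda\leq0.05$. For $r\in I'$, the profile $(x^\lambda,y_r)$ has $p\geq0.95/4$ and $q\geq0.01/40>\theta$. By Lemma~\ref{lem:basic}(c), every test exceeds $-40\Delta$ there.

The affine function $r\mapsto m(x^\lambda,y_r)$ is within $0.05$ of $r$. It therefore takes the values $0.7$, $0.75$, $0.8$ at three points of $I'$, at mutual distance at least $\frac1{30}$. At these points the tests \eqref{t1} give $\|\beta-m\alpha\|\leq40\Delta$. Each coordinate of $\beta-m\alpha$ at $(x^\lambda,y_r)$ is a polynomial of degree at most two in each of $r$ and $\lambda$. Lagrange interpolation, first in $r$ and then in $\lambda$, gives
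\begin{equation}\label{eq:segre}
\beta-m\alpha=O(\Delta)\quad\text{at }(x^\lambda,y_r),\text{ for all }\lambda\in[0,1]\text{ and }r\in Y.
\end{equation}

If only one of $\lambda$ and $r$ varies, the outcome moves along a segment, say from $z$ to $z'$. Comparing \eqref{eq:segre} at the two endpoints and at the midpoint, we obtain
\begin{equation}\label{eq:edge}
\bigl(m(z)-m(z')\bigr)\bigl(\alpha(z)-\alpha(z')\bigr)=O(\Delta).
\end{equation}
For $\lambda=0$ and for $\lambda=0.05$, the coordinate $m$ changes by at least $0.1$ as $r$ runs over $Y$. By \eqref{eq:edge}, $\alpha(x^*,y_r)$ and $\alpha(x^{0.05},y_r)$ are constant in $r$ up to $O(\Delta)$. By linearity, so is $\alpha(x_a,y_r)$. Since $\|\alpha(z^\bullet)\|<\Delta$, part (b) follows from \eqref{eq:segre}.

The bound on $D(x_a,y_a)$ now gives $e_0(x_a,y_r)=1+O(\Delta)$. Apply \eqref{eq:edge} to the coordinate $e_0$, with $\lambda$ running from $0$ to $1$. As $m$ changes by at most $1$, we get $m(x_a,y_r)=r+O(\Delta)$. Then $\beta=r\alpha+O(\Delta)$ by \eqref{eq:segre}. Finally, at $(x_a,y_a)$ the bound on $D$ gives
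\[
e_{j+1}=f_j+O(\Delta)=ae_j+O(\Delta)\qquad(0\leq j\leq5).
\]
Hence $e_j=a^j+O(\Delta)$ for $j\leq6$, which completes (c).
\end{proof}

\begin{proposition}\label{prop:sound}
There is a positive integer $\Lambda$, independent of $\M$, for which the following holds. If some matrix game over $K$ has no equilibrium for $(u_1,u_2)$, then $\M$ halts.
\end{proposition}

\begin{proof}
Take a rule $R$ and a point $a\in J$, and consider the profile
\[
\Bigl(\tfrac12x^*+\tfrac12\sum_iw_i\,x_{T_ia},\ \ y_a\Bigr).
\]
It has $p\geq\frac18$ and $q\geq\frac1{80}$, so every test exceeds $-\delta$ there, by Lemma~\ref{lem:basic}(c). By Lemma~\ref{lem:product}, it has $\Delta/80\leq\delta\leq40\Delta$ and, up to errors $O(\Delta)$,
\[
m=a,\qquad e_j=\tfrac12M_j(a),\qquad f_j=\tfrac12aM_j(a),\qquad g=\tfrac12\sum_iw_i\psi(T_ia).
\]
By \eqref{eq:rec}, $\rho_R=O(\Delta)$. The constant is absolute because of the division by $N_R$. The test \eqref{t2} thus shows that $\psi$ satisfies $R$ up to $O(\Delta)$.

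The same calculation at the profile $\bigl(\frac12x^*+\frac12x_{a_0},y_{a_0}\bigr)$, with the test \eqref{t3}, gives
\[
\tfrac12\psi(a_0)\geq\Lambda\Delta/80-O(\Delta).
\]

So there is an absolute constant $C$ such that $\psi$ satisfies all the rules up to $C\Delta$ and $\psi(a_0)\geq(\Lambda/40-C)\Delta$. Fix an integer $\Lambda>320C$. Then $\psi(a_0)>7C\Delta$. Since $|\psi|\leq1$, Proposition~\ref{prop:rules} shows that $\M$ halts.
\end{proof}

\section{From Computations to Games without Equilibria}

\begin{proposition}\label{prop:complete}
If $\M$ halts, some matrix game over $K$ with four columns has no equilibrium for $(u_1,u_2)$.
\end{proposition}

\begin{proof}
Take $\psi$ and $\delta_0$ from Lemma~\ref{lem:pass}. Put $\varepsilon=10^{-12}$ and $\gamma=\delta_0/100\leq10^{-4}$. Choose a finite set of \emph{labels} in $[0,1]$ such that every point of $[0,1]$ is within $\gamma$ of a label.

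There are four \emph{plain} rows $1,2,3,4$. For each label $a$, there is also a \emph{labelled} copy of row $3$ and one of row $4$. Let $x_i$ be the total probability of row $i$ and its copies, and let $y_j$ be the probability of column $j$. Put $s=x_3+x_4$ and $t=y_4$. We choose the entries so that
\[
p=x_1t,\qquad m=t,\qquad q=1000st+\tfrac14x_4y_3,\qquad\delta=\delta_0x_1,\qquad\beta=t\alpha.
\]
The vector $\alpha$ is $0$ on plain rows, and $(1,a,\dots,a^6,\psi(a))$ on rows with label $a$. On plain rows, the coordinate $v$ is given by
\[
\begin{array}{c|cccc}
 &1&2&3&4\\\hline
1&2\varepsilon&-2\varepsilon&-1&2\varepsilon\\
2&\varepsilon&0&-\varepsilon^2&-1\\
3&-1&-\varepsilon&-\varepsilon/2&-1\\
4&-1&-1/2&-1/4-\varepsilon/4&-1
\end{array}
\]
On a labelled copy, $v$ is smaller by $\gamma/2$ in every column.

By Lemma~\ref{lem:pass}, $\sigma=\delta_0x_1$ at every outcome. If $h>\frac1{20}$, then $x_1>\frac1{20}$ and so $\sigma>\gamma$. Hence the term $\min(2-\sigma,80h-3)$ in $u_1$ is always less than $2-\gamma$. Suppose that $(x,y)$ is an equilibrium, with outcome $z$.

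\medskip\noindent\emph{Step 1. At least one of the following holds, and {\rm(II)} holds if $t=0$:}
\begin{enumerate}
\item[(I)] $x_1\leq\gamma$ and $q(z)>\theta$;
\item[(II)] $t<\frac1{200}$, and $x$ maximises $W_1(\cdot,y)$.
\end{enumerate}
Consider a labelled row whose label is within $\gamma$ of $t$. Against $y$, it has $D\leq\max(2-q,\gamma)$ and $W_1\leq q$. Therefore it gives
\begin{equation}\label{eq:label}
u_1\geq\min(W_1,2-\gamma).
\end{equation}
If $u_1(z)\geq2-\gamma$, then $D(z)\leq\gamma$, so $e_0(z)\geq1-\gamma$ and $q(z)\geq2-\gamma$, and (I) holds. By \eqref{eq:label}, this covers the case $t\geq\frac1{200}$, in which the copies of row $3$ have $W_1>2$.

Now let $t<\frac1{200}$. Against $y$, every strategy has $b=0$, $\ W_1=v+q+80h$, and $u_1=\min(\Gamma,W_1)$. If $W_1(z)<1$, then (II) holds, because $\Gamma\geq1$. This includes the case $t=0$, in which $W_1\leq2\varepsilon$.

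It remains to consider $W_1(z)\geq1$ and $u_1(z)<2-\gamma$. Let $w$ be the largest value of $v+q$ against $y$ among rows $2,3,4$. Since $80h\leq0.4x_1$, we have
\[
W_1(z)\leq\tfrac12x_1+(1-x_1)w.
\]
Thus $w\geq1$, and $w$ is attained by row $3$ or row $4$. By \eqref{eq:label}, $W_1(z)\geq u_1(z)\geq w-\gamma/2$. The two bounds give $x_1\leq\gamma$. Moreover $q(z)\geq1-2\varepsilon-0.4>\theta$. So (I) holds, and Step 1 is proved.

\medskip
In both cases $p(z)<\frac1{200}$, so $b(z)=0$ and $W_2(z)<1$. The equilibrium condition of $P_2$ therefore says that
\begin{equation}\label{eq:col}
W_2(x,y')+b(x,y')\leq W_2(z)\qquad\text{for all }y'.
\end{equation}
In particular, $y$ maximises $W_2(x,\cdot)$. In case (II), $x$ uses only plain rows, since replacing a labelled row by its plain version increases $W_1$.

\medskip\noindent\emph{Step 2. The case $t=0$ is impossible.}
Here $x$ maximises $v+q$. On columns $1,2,3$, row $2$ has strictly larger $v+q$ than rows $3$ and $4$, so $s=0$. Against rows $1$ and $2$, column $1$ is strictly better than columns $2$ and $3$, so $y_1=1$. It follows that $x_1=1$. Column $4$ now gives the same value of $W_2$ as column $1$, and it gives $b>0$. This contradicts \eqref{eq:col}.

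\medskip\noindent\emph{Step 3. The case $t>0$, $y_1>0$ is impossible.}
Moving probability from column $1$ to column $2$ leaves $p,m,q$ unchanged, and changes $v$ at the rate
\[
-4\varepsilon x_1-\varepsilon x_2+(1-\varepsilon)x_3+\tfrac12x_4.
\]
This rate cannot be positive, so $s\leq8\varepsilon$. Then $q(z)<\theta$, and (II) holds.

Moving all the probability of column $4$ to column $1$ increases $v$ by at least $x_2t$. It decreases the rest of $W_2$ by at most $1000st+80h(z)$. Hence
\begin{equation}\label{eq:ridge}
x_2t\leq1000st+80h(z).
\end{equation}
As $h(z)\leq x_1t$, this gives $1\leq81x_1+1001s$, and so $x_1>\frac1{100}$.

Moving probability from column $3$ to column $2$ would then increase $v$ at a rate of at least $x_1/2-s>10^{-3}$. It would decrease the rest of $W_2$ at a rate of at most $(1+80/\theta)s/4<10^{-4}$. Therefore $y_3=0$. Now $h(z)\leq1000st/\theta$, and \eqref{eq:ridge} yields
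\[
x_2\leq1000s(1+80/\theta)<0.07.
\]
In particular, $x_1>\frac78$.

For all $y'$ with $y'_3=0$, we now have $m-p<\frac14$, $\ q<\theta$ and $h=y_4'\min(x_1,1000s/\theta)$ at $(x,y')$. So $W_2(x,\cdot)$ is affine on this face of the simplex. It is maximised at $y$, which uses column $4$, so column $4$ also gives the value $W_2(z)$. But column $4$ gives $p>\frac78$, $m=1$, $\alpha=0$ and $\delta>0$, and hence $b>0$. This contradicts \eqref{eq:col}.

\medskip\noindent\emph{Step 4. The case $t>0$, $y_1=0$ is impossible.}
In case (II), moving all the probability of row $1$ to row $3$ increases $v+q$ by at least $998x_1t$, and decreases $80h$ by at most $80x_1t$. So $x_1=0$ in case (II), and $x_1\leq\gamma$ in either case.

For a small $\lambda>0$, move probability $\lambda t$ from column $4$ to column $3$. The summands of $W_2$ change as follows.
\begin{itemize}
\item The coordinate $v$ increases by at least $0.74\lambda t$, and $(m-p-\frac14)^+$ does not increase.
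\item Each of $p$ and $q$ retains at least the fraction $1-\lambda$ of its value. So $80h$ decreases by at most $80\lambda x_1t\leq0.008\lambda t$.
\item The term $\min(q,\theta)$ decreases by at most $1000s\lambda t$, and it does not decrease if $q(z)>\theta$.
\end{itemize}
The move cannot be profitable, so $q(z)\leq\theta$ and $s\geq\frac1{2000}$. Thus (II) holds and $x_1=0$.

Moving probability from column $2$ to column $3$ would not decrease $q$, and would increase $v$ at a rate of at least $s\varepsilon/2-\varepsilon^2>0$. Hence $y_2=0$ and $y_3=1-t>0$. Against such a $y$, row $4$ has strictly larger $v+q$ than row $3$, so $x_3=0$. But then
\[
q(z)=s\bigl(1000t+\tfrac14y_3\bigr)\geq\tfrac s4\geq\tfrac1{8000}>\theta,
\]
a contradiction.
\end{proof}

\section{Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Identify $K$ with $[0,1]^{21}$ by rescaling each coordinate, and put $F_i=(u_i+3)/5$. These changes preserve equilibria. The function $F_2$ is fixed, and $F_1$ is computable from $\M$. The two claims are Propositions~\ref{prop:sound} and~\ref{prop:complete}.
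\end{proof}

\begin{theorem}\label{thm:pi}
For every fixed $n\geq21$, the \textsc{Guarantee} problem for $n$ players is $\Pi^0_1$-complete. It remains so when $F_1$ is piecewise linear, $F_2$ is a suitable fixed piecewise linear goal, and the remaining goals are constant.
\end{theorem}

\begin{proof}
The underlying games can be enumerated, and the existence of an equilibrium is decidable for each of them \cite{GM}. So the problem is in $\Pi^0_1$. Hardness follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:matrix}, with goals that ignore all coordinates after the $21$st.
\end{proof}

Two consequences follow for goals of the restricted form in Theorem~\ref{thm:pi}. The first says that testing small games is not enough. The second says that no effective system of sufficient conditions is complete.

\begin{corollary}
No computable function of the goals bounds the size of a smallest underlying game without equilibria, when such a game exists.
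\end{corollary}

\begin{proof}
Given such a bound, checking finitely many games would decide \textsc{Guarantee}.
\end{proof}

\begin{corollary}
Let $T$ be a consistent, recursively axiomatised theory that extends Peano arithmetic. Some profile of piecewise linear goals guarantees equilibria, although $T$ does not prove the $\Pi^0_1$ sentence that says so.
\end{corollary}

\begin{proof}
The theory $T$ is consistent and proves all true $\Sigma^0_1$ sentences, so every $\Pi^0_1$ sentence that it proves is true. If it proved all true instances of \textsc{Guarantee}, they would form a recursively enumerable set. This contradicts Theorem~\ref{thm:pi}.
\end{proof}

Approximation does not remove the obstacle. As noted in the proof of Lemma~\ref{lem:matrix}, a game with continuous goals and no equilibrium has no $\epsilon$-equilibrium for some $\epsilon>0$. It is therefore equally undecidable whether every game has an $\epsilon$-equilibrium for every $\epsilon>0$.

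The result also applies to preferences over lotteries. Take the vertices of $[0,1]^{21}$ as a fixed finite set of prizes, and evaluate a lottery by applying $F_i$ to its mean. Every point of the cube is the mean of some lottery. So it is undecidable whether two given continuous piecewise linear utilities over these lotteries admit an equilibrium in every finite game whose action profiles yield lotteries.

\section{Extensions and Future Work}

We have not tried to minimise the number of expectations, and our proof does not settle \textsc{Guarantee} for $2\leq n\leq20$. The case $n=2$ is of particular interest. The proof also lets $k$ vary, so the problem for underlying games over a fixed scale $L_k$, such as Boolean games, is left open. Our goals are not monotone, and the construction depends on a region where $P_2$ is fully satisfied. It does not exclude an effective characterisation for restricted classes of goals, such as strictly increasing ones. Finally, one can ask the same question about correlated equilibria, whose study for Expectation Games was proposed in \cite{GM}.

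\end{document}
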